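# ON THE RADIUS OF SEMI-GLOBAL EXISTENCE FOR GAS NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each time horizon $T$ there is a radius $\varepsilon(T)$ such that compatible initial states and controls within this $C^1$-distance of a subsonic stationary gas flow generate a classical solution on $[0,T]$. We study the size of this radius for the isothermal Euler equations of an ideal gas with quadratic friction. To a network with at least two pipes we assign an explicit exponent $\lambda$. Under a nonresonance condition, $\varepsilon(T)$ has the exact order $e^{-\lambda T}$ if $\lambda$ is positive and exceeds the growth rate of the linearized system. It stays away from zero if both numbers are negative. For gas at rest the first case occurs for almost all lengths and diameters, although the linearized system conserves energy. A single pipe with zero demand and constant boundary data behaves differently. If both ends are closed, only the states of rest are global classical solutions. If the pressure is prescribed at one end, all small compatible data generate global classical solutions.

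*2020 Mathematics Subject Classification.* 35L50, 35B44, 35R02, 35Q93.

*Key words and phrases.* Gas network, semi-global solution, lifespan, quadratic friction, state constraint.

## 1. Introduction

In this paper we ask for how long the flow in a gas network is guaranteed to remain free of singularities. Gugat and Sokolowski [4] optimize compressor controls within the class of classical solutions. Their control and state constraints are expressed through a number $\varepsilon(T_0)$ from the theory of semi-global solutions [9]: compatible data within this $C^1$-distance of a stationary state generate a classical solution up to the time $T_0$. The state constraint serves to restart this existence result indefinitely. The size of $\varepsilon(T_0)$ is not specified. How does the best such number depend on the horizon? If it stays away from zero, the state constraint is not needed for regularity.

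Nonlinear steepening suggests the order $1/T$, and friction should only help. On a network this guess can be wrong by an exponential factor. Let $S$ be the matrix of the reflection and transmission coefficients at the nodes. Let $\tau_c$ be the travel time and $g_c$ the friction factor of the oriented pipe $c$. We define $\lambda\in\mathbb R$ by

$$
\text{spectral radius of }\big(|S_{bc}|\,g_c\,e^{-\lambda\tau_c}\big)_{b,c}=1. \tag{1.1}
$$

Let $\omega$ be the $L^2$-growth rate of the linearized system. For nonresonant networks with at least two pipes (Property 5.1) and large $T$ we prove

$$
c\,e^{-\lambda T}\le\varepsilon(T)\le C\,e^{-\lambda T}\quad\text{if }\lambda>\max\{\omega,0\},
\qquad
\varepsilon(T)\ge c\quad\text{if }\lambda,\omega<0 .
$$

At rest we have $\omega=0<\lambda$, and almost all networks are nonresonant. There the guaranteed lifespan grows only logarithmically as the data become small.

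We also treat a single pipe near rest with constant boundary data, where the friction is invisible in the linearization. In a closed pipe the radius has the order $1/T$, and every nonconstant solution, of any size, becomes singular. If one end is closed and the pressure is prescribed at the other, the radius stays away from zero.

The lifespan $1/\varepsilon$ for undamped waves goes back to Lax [7], see also [6]. Linear damping gives global solutions for small data [11]. For systems without source terms, $\lambda<0$ is the classical sufficient condition for $C^1$-stability [8]. Sufficient conditions with source terms are given in [5], and a weaker condition suffices in $H^2$ [1]. Smallness conditions that depend on the horizon also enter the recent turnpike result [3].

The closest earlier work is by Coron and Nguyen [2]. They construct a system, with speeds chosen for the purpose, that is exponentially stable in $H^2$ but not in $C^1$. We take from them the idea that state-dependent delays can separate signals that would otherwise cancel. Here the equations are given. We show that their own nonlinearity separates *all* paths, and that the amplification continues up to a singularity. To our knowledge, the resulting sharp order and the two results for a single pipe are new. The cancellation of quadratic steepening at an open end, which we use in Section 8, is known in acoustics [12].

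## 2. The isothermal Euler equations

Let $G=(V,E)$ be a finite connected graph. Cycles and parallel edges are allowed, but no edge joins a node to itself. The pipe $e$ has length $L^e$, diameter $D^e$ and friction parameter $\theta^e>0$. The gas is ideal, $p=a^2\rho$, and we choose units with $a=1$. With $\kappa=\theta^e/2$, the flow in the pipe satisfies

$$
\rho_t+q_x=0,\qquad q_t+\Big(\rho+\frac{q^2}{\rho}\Big)_x=-\kappa\,\frac{q|q|}{\rho}. \tag{2.1}
$$

A classical solution is a $C^1$-solution with $\rho>0$.

Each pipe has two orientations, which we call *arcs*. The arc opposite to $b$ is denoted by $b'$. On $b$, the variable $x\in[0,L_b]$ is the distance from the initial node, and $w_b$ is the gas velocity in the direction of $b$. Put $h=\ln\rho$ and $R_b=w_b+h$. At each point of the pipe we have $2w_b=R_b-R_{b'}$ and $2h=R_b+R_{b'}$, and (2.1) becomes

$$
\partial_tR_b+(1+w_b)\,\partial_xR_b=-\kappa\,w_b|w_b|. \tag{2.2}
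$$

We often omit the index $b$. A dot denotes the derivative $\partial_t+(1+w)\partial_x$ along the characteristics. Define $\phi(w)$ by $2\phi'+\phi=2\kappa|w|$ and $\phi(0)=0$. Then

$$
\phi=\tfrac\kappa2\,w|w|+O(|w|^3),\qquad F:=\phi'\cdot(\kappa w|w|-\phi)=O(|w|^3).
$$

The following lemma adapts the transformation of Lax [7] to quadratic friction.

**Lemma 2.1.** *For a classical solution put $z=R_x+\phi(w)$ and $y=-z/\sqrt\rho$. Then*

$$
\dot y=\tfrac12\sqrt\rho\;y^2-(\kappa|w|-\phi)\,y+F/\sqrt\rho, \tag{2.3}
$$

$$
R_t=(1+w)(\sqrt\rho\,y+\phi)-\kappa w|w|. \tag{2.4}
$$

**Proof.** Let $X(t,\alpha)$ be a family of characteristics. Then $R_x=\partial_\alpha[R(t,X)]/X_\alpha$. Since $w|w|$ is $C^1$, numerator and denominator are differentiable in $t$, and

$$
(R_x)^{\displaystyle\cdot}=-w_x\,(R_x+2\kappa|w|). \tag{2.5}
$$

The mass equation gives $w_x=\frac12(R_x-\dot h)$, and (2.2) gives $\dot w=-\kappa w|w|-\dot h$. Hence

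$$
\dot z-\tfrac12z\dot h=-\tfrac12(z-\phi)(z+2\phi')-\kappa\phi'\,w|w|,
$$

which is (2.3). Equation (2.4) restates (2.2). ∎

## 3. The node conditions

We use the node conditions of [4]. At a node of degree at least two, called an *interior node*, mass is conserved. The pressure is continuous there, except at compressors, where two pipes meet and the pressure ratio is prescribed. The pressure is prescribed at no more than one boundary node $v^*$, and the flow rate is prescribed at all other boundary nodes. The control $u(t)$ collects the deviations of the prescribed quantities from constant reference values.

We fix a stationary solution for $u=0$ and mark it with a bar. We assume that it is subsonic, $|\bar w_b|<1$, and put $r_b=R_b-\bar R_b$.

At an interior node, for $u=0$, the quotient $\rho/\bar\rho$ is the same in all adjacent pipes. With $Y_b=D_b^2\,\bar\rho_b(0)$, conservation of mass therefore reads $\sum Y_b(r_b-r_{b'})=0$. This yields

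$$
r_b(t,0)=2\,\frac{\sum_cY_c\,r_{c'}(t,L_c)}{\sum_cY_c}-r_{b'}(t,L_b), \tag{3.1}
$$

where $b$ and $c$ run through the arcs that start at the node. The matrix in (3.1) is its own inverse, and it is orthogonal for the weights $Y_b$.

At $v^*$ we have $r_b=-r_{b'}$. At the other boundary nodes the linearized condition is $r_b=\frac{1-\bar w_b}{1+\bar w_b}\,r_{b'}$. Altogether, near the reference state the values $r_b(t,0)$ are smooth functions of $u(t)$ and of the values $r_c(t,L_c)$. For $u=0$ their linearization is

$$
r_b(t,0)=\sum_cS_{bc}\,r_c(t,L_c) \tag{3.2}
$$

with an invertible matrix $S$. The entries $S_{bb'}$ are the *reflection coefficients*.

## 4. The networked system and its radius

Let $\varepsilon(T)$ be the supremum of all $\varepsilon$ with the following property: if an initial state and a control are $C^1$-compatible at the nodes and

$$
\|(\rho_0-\bar\rho,\;q_0-\bar q)\|_{C^1}\le\varepsilon,\qquad\|u\|_{C^1([0,T])}\le\varepsilon,
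$$

then a classical solution exists on $[0,T]$. Let $\varepsilon_0(T)$ be defined in the same way with $u=0$. Clearly $\varepsilon(T)\le\varepsilon_0(T)$.

We use the following facts from [9], [10]. Compatible data that are uniformly close to the reference state generate a unique local classical solution. It can be continued as long as $r$ stays uniformly small and its first derivatives stay bounded. For fixed $T$ and data that are sufficiently small in $C^1$, it exists on $[0,T]$, and the $C^1$-norm of $r$ is bounded by a constant times that of the data.

We also need a comparison estimate. Let $r$ be a small classical solution on $[0,T]$ with $u=0$. Any other classical solution $\tilde r$ with $u=0$ satisfies, on the part of $[0,T]$ where it exists,

$$
\|\tilde r(t)-r(t)\|_\infty\le K\,\|\tilde r(0)-r(0)\|_\infty, \tag{4.1}
$$

provided that the right-hand side is small. Here $K$ depends on $T$ and $\|r\|_{C^1}$, but not on the derivatives of $\tilde r$. Indeed, along the characteristics of $\tilde r$ the derivative of $\tilde r_b-r_b$ is $O(|\tilde r-r|)$, and the node conditions are Lipschitz continuous. So Gronwall's lemma applies.

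The *linearized system* consists of (3.2) and

$$
\partial_xr_b+\frac{\partial_tr_b}{1+\bar w_b}=d_b\,(r_b-r_{b'}),\qquad d_b=-\frac{\kappa|\bar w_b|(2+\bar w_b)}{2(1+\bar w_b)^2}. \tag{4.2}
$$

Its growth rate $\omega$ is the infimum of all $\nu$ for which its solutions satisfy $\|r(t)\|_{L^2}\le C_\nu e^{\nu t}\|r(0)\|_{L^2}$. Define

$$
\tau_b(x)=\int_0^x\frac{ds}{1+\bar w_b},\qquad g_b(x)=\exp\int_0^xd_b\,ds,\qquad\ell_b=\int_0^{L_b}\frac{g_b(x)\,dx}{2(1+\bar w_b)^2},
$$

and write $\tau_b=\tau_b(L_b)$, $g_b=g_b(L_b)$. At rest we have $\tau_b=L_b$, $g_b=1$ and $\ell_b=L_b/2$. The spectral radius in (1.1) decreases strictly from $\infty$ to $0$ as $\lambda$ increases, so $\lambda$ is well defined.

**Lemma 4.1.** *Put $\beta=(1+\bar w)\sqrt{\bar\rho}\,(y-\bar y)$. As long as $A=\|r(t)\|_\infty$ is small, both $\partial_tr_b$ and $-(1+\bar w)\partial_xr_b$ are equal to $\beta+O(A(1+|\beta|))$. Along the characteristics we have*

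$$
\frac{d\beta}{dx}=d_b\,\beta+\frac{\beta^2}{2(1+\bar w)^2}+O\big(A(1+\beta^2)\big). \tag{4.3}
$$

**Proof.** The coefficients in (2.3) and (2.4) are Lipschitz functions of $(w,\rho)$. The first assertion follows from (2.4) and the definition of $y$. For the second, divide (2.3) by $1+w$ and subtract the same equation for $\bar y$. This gives (4.3) with the linear coefficient

$$
-\frac{\bar R_x+\kappa|\bar w|}{1+\bar w}+\frac{\bar w_x}{1+\bar w}+\frac{\bar h_x}{2}.
$$

It equals $d_b$, because $\bar w_x=-\bar w\bar h_x$ and $\bar R_x=-\kappa\bar w|\bar w|/(1+\bar w)$. ∎

Without the error term, (4.3) maps the value at the start of an arc to the value at its end by

$$
\beta\longmapsto\frac{g_b\,\beta}{1-\ell_b\,\beta}\qquad\text{if }\ell_b\beta<1. \tag{4.4}
$$

If $\ell_b\beta>1$, the solution has a pole inside the arc. The same holds for a final part of an arc, with the corresponding constants $g$ and $\ell$.

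**Remark 4.2.** Both alternatives are stable as $A\to0$. In the variable $\arctan\beta$, equation (4.3) has a Lipschitz right-hand side and an error $O(A)$. A pole corresponds to a transversal crossing of the value $\pi/2$.

## 5. The radius decays exponentially

In this section and the next one, the network has at least two pipes. A *walk* is a sequence of arcs, each of which starts where the previous one ends. Its *duration* is the sum of the travel times $\tau_b$. Put

$$
\sigma_b=(S^{-1})_{bb'}\,\frac{\ell_b}{g_b\,\ell_{b'}}.
$$

At rest, $\sigma_b$ is the reflection coefficient at the end of $b$.

**Property 5.1.** The network with its reference state is called *nonresonant* if the following conditions hold.

(i) No reflection coefficient is zero.

(ii) For each arc $b$, a closed walk whose duration is an integer multiple of $\tau_b+\tau_{b'}$ uses only $b$ and $b'$.

(iii) If $b$ starts at an interior node and does not end at $v^*$, then no partial sum of the series $1+\sigma_b+\sigma_b\sigma_{b'}+\sigma_b^2\sigma_{b'}+\sigma_b^2\sigma_{b'}^2+\cdots$ is zero.

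**Remark 5.2.** Consider gas at rest. Condition (ii) holds if the lengths are rationally independent. Conditions (i) and (iii) hold for almost all diameters. In fact, the partial sums are rational functions of the diameters, and they tend to positive integers as $D_b\to\infty$.

There is also an explicit criterion. With $\varsigma=\sigma_b\sigma_{b'}$, the partial sums are

$$
(1+\sigma_b)\sum_{j<n}\varsigma^j\qquad\text{and}\qquad\sum_{j\le n}\varsigma^j+\sigma_b\sum_{j<n}\varsigma^j .
$$

They are positive if $\sigma_b>0$ and $|\varsigma|<1$, and also if $\sigma_b,\sigma_{b'}\in(-1,0)$. So (i) and (iii) hold at rest whenever all reflection coefficients at interior nodes are negative. This covers all networks with equal diameters and no node of degree two.

Under (i), the matrix in (1.1) is irreducible. By the Perron–Frobenius theorem there are numbers $\zeta_b>0$ with

$$
\zeta_b=\sum_c|S_{bc}|\,g_c\,e^{-\lambda\tau_c}\zeta_c. \tag{5.1}
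$$

**Theorem 5.3.** *Assume Property 5.1 and $\lambda>0$. Then there is a constant $C$ such that for all large $T$*

$$
\varepsilon_0(T)\le Ce^{-\lambda T}.
$$

*More precisely, within this $C^1$-distance of the reference state there are smooth initial states, equal to the reference state near the nodes, for which the first derivatives of the solution with $u=0$ become unbounded by the time $T$. Up to the singularity, $\|r(t)\|_\infty$ can be kept arbitrarily small.*

The proof rests on two lemmas. Fix $T\notin\sum_b\mathbb Z\tau_b$ and an arc $b_*$ that starts at an interior node. From this node at time $T$, follow the characteristics of the reference state backwards. At each node, branch into all incoming arcs.

This gives finitely many *paths* $\gamma$. Each reaches $t=0$ at an interior point $\xi_\gamma$ of an arc. The arc together with this point is the *foot* of $\gamma$. We regard the characteristic segments as a tree, whose root is the segment that enters $b_*$ at time $T$. Segments on different branches are kept distinct even if they coincide in space and time. Every solution that is uniformly close to the reference state has the same tree, with slightly shifted segments.

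For the reference state, many paths share a foot. The first lemma removes these coincidences.

**Lemma 5.4.** *Assume Property 5.1. There is a smooth $r^0$, vanishing near the nodes, such that for all small $\delta>0$ the paths of the solution with data $\delta r^0$ and $u=0$ have pairwise different feet.*

**Proof.** Let $r$ solve the linearized system with data $r^0$. The nonlinear solution is $O(\delta)$ in $C^1$, so it solves the linearized system with errors $O(\delta^2)$. Thus it equals $\delta r+O(\delta^2)$ uniformly. Integration of $dt/dx=1/(1+w)$ along $\gamma$ shows that the foot moves to

$$
\xi_\gamma-\delta\,(1+\bar w(\xi_\gamma))\,I_\gamma(r^0)+o(\delta),\qquad I_\gamma(r^0)=\int_\gamma\frac{r_b-r_{b'}}{2(1+\bar w_b)^2}\,dx .
$$

A vector space is not a finite union of proper subspaces. So it suffices to prove $I_\gamma\ne I_{\tilde\gamma}$ for two different paths with the same unperturbed foot.

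Read both paths forwards in time. They agree up to a node $v$ and a time $t_0<T$, where they enter different pipes. One of these pipes is not adjacent to $v^*$. We may assume that $\gamma$ enters it, along the arc $b_0$. Consider the ray that is reflected back and forth in this pipe:

$$
b_{j+1}=b_j',\qquad t_{j+1}=t_j+\tau_{b_j}.
$$

The path $\gamma$ follows this ray for exactly $n\ge1$ segments. Then it changes the pipe or reaches the time $T$. In both cases $b_{n-1}$ ends at an interior node.

We construct a train of pulses that is collected by the ray. Choose an even $N$ with $t_N>T$. Among the pairs $(b,t)$ with $t\le t_N<t+\tau_b$, put $\pi_b(t)=1$ for $(b_N,t_N)$ and $\pi_b(t)=0$ otherwise. For earlier times define

$$
g_b\,\pi_b(t)=\sum_c(S^{-1})_{bc}\,\pi_c(t+\tau_b). \tag{5.2}
$$

For $t<t_N$, the value $\pi_b(t)$ is a sum over the walks that enter $b$ at time $t$ and arrive at $v$ at time $t_N$. In particular, $\pi$ has finite support in bounded time intervals.

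By (ii), the ray is the only walk from $(v,t_0)$ to $(v,t_N)$. This has two consequences. First, from the time $t_0$ on, $\pi$ vanishes on all segments of $\tilde\gamma$ and on all segments of $\gamma$ after the first $n$. Second, (5.2) reduces along the ray to

$$
\ell_{b_j}\pi_{b_j}(t_j)=\sigma_{b_j}\,\ell_{b_{j+1}}\pi_{b_{j+1}}(t_{j+1}).
$$

These numbers are nonzero by (i). Condition (iii) for the arc $b_{n-1}'$ now gives

$$
\Delta:=\sum_{j<n}\ell_{b_j}\pi_{b_j}(t_j)\ne0 .
$$

Take $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and for small $\eta>0$ put

$$
\hat r_b(t,x)=g_b(x)\sum_s\pi_b(s)\,\chi\Big(\frac{t-\tau_b(x)-s}{\eta}\Big).
$$

On $[0,T]$ this function satisfies (3.2), and it satisfies (4.2) without the term $r_{b'}$. By the choice of $T$, the function $\hat r(0,\cdot)$ vanishes near the nodes. The integral of $|\hat r_{b'}|$ along any characteristic segment of $b$ is $O(\eta)$. By Gronwall's lemma, the solution of the linearized system with data $r^0=\hat r(0,\cdot)$ is therefore $\hat r+O(\eta)$ uniformly. Hence

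$$
I_\gamma(r^0)-I_{\tilde\gamma}(r^0)=\Delta+O(\eta)\neq0 .\qquad∎
$$

The second lemma concerns a finite recursion on the tree. Let $s_\gamma$ be the sign of the product of the entries of $S$ along $\gamma$, including the passage into $b_*$. Prescribe either $\beta=\mu s_\gamma$ at all feet, or $\beta=-\mu s_\gamma$ at all feet. Propagate these values by (4.4) along the segments and by $\beta_b=\sum_cS_{bc}\beta_c$ at the nodes.

**Lemma 5.5.** *Assume Property 5.1(i). There is a constant $C_0$, independent of $T$, with the following property. For all but finitely many $\mu\ge C_0e^{-\lambda T}$, one of the two choices produces a segment that starts with $\ell\beta>1$, while all its predecessors start with $\ell\beta<1$.*

**Proof.** The numbers $\ell\beta$ are rational functions of $\mu$ that vanish at $\mu=0$. After excluding finitely many $\mu$, none of them equals one. Suppose that all are less than one, for both choices.

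By the definition of $s_\gamma$, the terms in each node sum have the same sign. At each place in the tree, one choice thus gives a positive value $\beta^+$ and the other a negative value $-\beta^-$. Consider

$$
H=\Big(\frac1{\beta^+}+\frac1{\beta^-}\Big)^{-1}.
$$

The map (4.4) sends $1/\beta^\pm$ to $(1/\beta^\pm\mp\ell)/g$. So along a segment, $H$ is multiplied by exactly $g$.

As a function of $(\beta^+,\beta^-)$, the quantity $H$ is symmetric, concave and homogeneous of degree one. At a node this implies

$$
H_b\ge\sum_c|S_{bc}|\,H_c .
$$

At the feet we have $H=\mu/2$. Induction with (5.1) gives $H\ge c\,\mu\,\zeta_be^{\lambda t}$ at the start of a segment that enters $b$ at time $t>0$, with $c>0$ independent of $T$. At the root we obtain

$$
\ell_{b_*}\beta^+\ge\ell_{b_*}H\ge c\,\ell_{b_*}\zeta_{b_*}\,\mu\,e^{\lambda T}.
$$

This exceeds one if $C_0$ is large, a contradiction. ∎

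**Proof of Theorem 5.3.** Choose $\mu\in[C_0e^{-\lambda T},2C_0e^{-\lambda T}]$ and values $\beta_\gamma=\pm\mu s_\gamma$ according to Lemma 5.5. Let $\xi^\delta_\gamma$ be the positions of the feet from Lemma 5.4. Take $\psi\in C_c^\infty(-1,1)$ with $\psi'(0)=1$.

For points $x_\gamma$ with $|x_\gamma-\xi_\gamma^\delta|\le\sqrt\eta$ we modify the data $\delta r^0$. For each $\gamma$ we add

$$
-\frac{\beta_\gamma}{1+\bar w(\xi_\gamma)}\;\eta\,\psi\Big(\frac{x-x_\gamma}{\eta}\Big)
$$

to the component that belongs to the arc of its foot. If $\eta$ is small in terms of $\delta$, the added terms in each component have disjoint supports away from the nodes. For small $\delta$ the new data are compatible with $u=0$, and their $C^1$-norm is at most $C\mu$ with $C$ independent of $T$.

Put $T'=T+\tau_{b_*}+1$, and suppose that all these data generate classical solutions on $[0,T']$. By (4.1), they differ by $O(\eta)$ from the solution with data $\delta r^0$, uniformly in $(x_\gamma)$. Their feet therefore lie within $O(\eta)$ of the points $\xi_\gamma^\delta$. Again by (4.1), the feet depend continuously on $(x_\gamma)$. For small $\eta$, Brouwer's fixed point theorem gives a choice for which the foot of each path $\gamma$ lies exactly at $x_\gamma$.

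Let $\delta\to0$ and $\eta=\eta(\delta)\to0$, always with this choice. The solutions converge uniformly to the reference state. By Lemma 4.1, the value of $\beta$ at the foot of $\gamma$ converges to $\beta_\gamma$. We apply Remark 4.2 along the segments and the time derivative of the node conditions at the nodes. By induction, $\beta$ converges to the values of the recursion, up to the start of the segment from Lemma 5.5. On that segment $\beta$ has a pole for small $\delta$. This is a contradiction.

Hence some of these data, with arbitrarily small $\delta$ and $\eta$, do not generate a classical solution on $[0,T']$. By (4.1) their solutions stay uniformly small, so the derivatives become unbounded. The admissible $T$ are dense and $T'-T$ is constant, which gives the assertion for all large horizons. ∎

## 6. Existence of classical solutions

Next we show that the exponent in Theorem 5.3 is exact if the linearized system grows more slowly.

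**Theorem 6.1.** *Assume Property 5.1(i). In each of the following cases there is a constant $c>0$ such that the estimate holds for all $T>0$.*

*(a) If $\lambda>\max\{\omega,0\}$, then $\varepsilon(T)\ge c\,e^{-\lambda T}$.*

*(b) If $\lambda<0$ and $\omega<0$, then $\varepsilon(T)\ge c$.*

**Proof.** Let the data have size $\varepsilon$. Denote the norms of $r(t)$ in $L^2$, $C^0$ and $C^1$ by $N(t)$, $A(t)$ and $B(t)$. We work on a time interval where $B$ is small, and write

$$
(\mathcal I_\nu f)(t)=\sum_{k=0}^{\lfloor t\rfloor}e^{\nu(t-k)}\sup_{[k,\min\{k+1,t\}]}f .
$$

The function $r$ solves the linearized system with errors $O(\varepsilon+B^2)$ in the pipes and at the nodes. We split these errors into time intervals of length one. For $\nu>\omega$, superposition and interpolation give

$$
N\le C\,\mathcal I_\nu(\varepsilon+B^2),\qquad A\le C\,N^{2/3}B^{1/3}. \tag{6.1}
$$

For the derivatives consider

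$$
W_b=\frac{|\beta_b|\,e^{-\lambda(t-\tau_b(x))}}{\zeta_b\,g_b(x)} .
$$

By (4.3), $W_b$ grows along a characteristic at a rate of at most $Ce^{-\lambda t}(A+B^2)$. By (5.1) and the differentiated node conditions,

$$
W_b(t,0)\le\max_cW_c(t,L_c)+Ce^{-\lambda t}(\varepsilon+A).
$$

Follow a characteristic backwards, and choose a maximizing arc at each node. The node passages are separated by a fixed positive time. Together with Lemma 4.1 this yields

$$
B\le C\,\mathcal I_\lambda(\varepsilon+A+B^2). \tag{6.2}
$$

**Case (a).** Choose $\nu$ with $\max\{\omega,0\}<\nu<\lambda$, and put $X(t)=\varepsilon e^{\lambda t}$. Let $K$ be large and assume $K^2X(T)\le1$. Put

$$
\vartheta(t)=e^{(\nu-\lambda)t}+K^2X(t).
$$

As long as $B\le KX$, we have $\varepsilon+B^2\le X\vartheta$, and (6.1) gives

$$
N\le CX\vartheta,\qquad A\le CK^{1/3}X\vartheta^{2/3}.
$$

The sum of $\vartheta(k)^{2/3}$ over the integers $0\le k\le T$ is bounded independently of $K$ and $T$. So (6.2) gives $B\le CK^{1/3}X$, with $C$ independent of $K$ and $T$. For large $K$ this is at most $KX/2$. By continuity, the bound $B\le KX\le1/K$ persists, and the solution exists on $[0,T]$.

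**Case (b).** Choose $\nu\in(\omega,0)$ and assume $K^2\varepsilon\le1$. As long as $B\le K\varepsilon$, (6.1) gives $N\le C\varepsilon$ and $A\le CK^{1/3}\varepsilon$. Then (6.2) gives $B\le CK^{1/3}\varepsilon$, and we conclude as before. ∎

**Corollary 6.2.** *Let the reference state be at rest. If the lengths are rationally independent, then for almost all diameters we have $\lambda>0$ and*

$$
c\,e^{-\lambda T}\le\varepsilon(T)\le\varepsilon_0(T)\le C\,e^{-\lambda T}\quad\text{for large }T. \tag{6.3}
$$

*The admissible diameters include all those for which the reflection coefficients at the interior nodes are negative.*

**Proof.** Property 5.1 holds by Remark 5.2. The linearized system conserves $\sum_bY_b\int r_b^2\,dx$, so $\omega=0$. The rows of the matrix in (3.1) sum to one. At an interior node of degree $k$, the reflection coefficients are nonzero and sum to $2-k\le0$, so one of them is negative. Thus all row sums of the irreducible matrix $(|S_{bc}|)$ are at least one, and one is larger. This gives $\lambda>0$. Now apply Theorems 5.3 and 6.1. ∎

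For example, for a star of three pipes with equal diameters at rest, (1.1) reads

$$
\sum_{e\in E}\frac{2}{1+3e^{2\lambda L^e}}=1 .
$$

**Remark 6.3.** Suppose that the interior reflection coefficients at rest are negative. Then (6.3) extends to all sufficiently close pipe data and stationary flows that satisfy (ii). Indeed, the criterion in Remark 5.2 and the inequality $\lambda>0$ are open conditions. To bound $\omega$, take the weights $Y_b$ of the state of rest and the energy $\sum_bY_b\int e^{\eta x}r_b^2/(1+\bar w_b)\,dx$. Close enough to rest its node terms are nonpositive, so $\omega\le C\eta$, where $\eta>0$ is as small as we like.

Condition (ii) is generic also with flow. Replacing $(L^e,\theta^e)$ by $(k_eL^e,\theta^e/k_e)$ stretches the stationary state and multiplies the travel times by $k_e$. So (ii) holds for almost all $(k_e)$.

**Remark 6.4.** The exponential law is a nonlinear effect. For the linearized system at rest, a value $r_b(T,x)$ is a combination of at most $C(1+T)^{|E|}$ initial values. Conservation of energy bounds the Euclidean norm of the coefficients. Hence the maximum norm grows at most like $(1+T)^{|E|/2}$, and the same holds for the derivatives.

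## 7. In a closed pipe every motion becomes singular

Now let the network be a single pipe $[0,L]$ with $q=0$ at both ends.

**Theorem 7.1.** *For every value $\theta>0$ of the friction parameter, each classical solution on $[0,\infty)\times[0,L]$ has $q=0$ and constant density. Moreover, $c/T\le\varepsilon_0(T)\le C/T$ for large $T$.*

**Proof.** Extend $w$ as an odd and $h$ as an even function of period $2L$. The momentum equation gives $h_x=0$ at the ends, so the extension is classical. The function $R=w+h$ satisfies (2.2), and $2w(t,x)=R(t,x)-R(t,-x)$.

If $M$ is an upper bound for $R$ on a time interval, then $w\ge-(M-R)/2$, and therefore

$$
(M-R)^{\displaystyle\cdot}\ge-\tfrac\kappa4\,(M-R)^2. \tag{7.1}
$$

So a positive gap $M-R$ cannot close, and $\max R$ does not increase. Likewise $\min R$ does not decrease. Put $A(t)=\max R-\min R$. From $|w|\le A/2$ we get $A'\ge-\kappa A^2/2$ almost everywhere, hence

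$$
A(t)\ge\frac{A(0)}{1+\kappa A(0)t/2}. \tag{7.2}
$$

**Step 1.** We show that there are $K,\delta_0>0$ such that no solution with $0<A(0)=\delta\le\delta_0$ is classical on $[0,K/\delta]$.

After multiplying $\rho$ by a constant, we have $|h|,|w|\le\delta$. For small $\delta$ this gives $\frac12\le\sqrt\rho\le2$ and $\phi'\ge0$. Let $X(t,\alpha)$ be the characteristic from the point $\alpha$. Then $J=X_\alpha$ is positive, and its integral over a period is $2L$. Put $P=\sqrt\rho\,J$ and $Z=zJ$. From $\dot J=\frac12(R_x-\dot h)J$ and Lemma 2.1 we obtain

$$
\dot P=\tfrac12\sqrt\rho\,Z-\tfrac12\phi P,\qquad\dot Z=-\phi'Z-FJ .
$$

Thus $Z=Z_1+Z_2$, where $Z_1(t,\alpha)$ has the sign of $Z(0,\alpha)$ and $\int|Z_2|\,d\alpha\le C\delta^3t$. For the negative part of $Z$ we have

$$
\int Z_-\,d\alpha=\int(R_x+\phi)_-\,dx\ge A(t)-C\delta^2 .
$$

With $\mathcal N=\{\alpha:Z(0,\alpha)<0\}$ it follows that

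$$
\frac d{dt}\int_{\mathcal N}P\,d\alpha\le-\tfrac14A(t)+C\delta^2(1+\delta t).
$$

We integrate up to $K/\delta$, and use (7.2) and $P>0$. This gives

$$
0\le4L-\frac1{2\kappa}\ln\Big(1+\frac{\kappa K}2\Big)+C\delta K(1+K).
$$

The inequality is false if first $K$ is chosen large and then $\delta_0$ small.

**Step 2.** Consider a global classical solution of any size. Since $R$ is bounded, the coefficients in (2.3) are bounded, and $\sqrt\rho$ stays away from zero. So there is $y_*$ such that $\dot y\ge cy^2$ whenever $|y|\ge y_*$. This bounds $y$ from below. It also gives $y\le y_*$, because otherwise $y$ would blow up. Hence the solution is uniformly Lipschitz continuous.

The energy identity

$$
\frac d{dt}\int\big(\tfrac12\rho w^2+\rho\ln\rho\big)\,dx=-\kappa\int\rho|w|^3\,dx
$$

now implies $w\to0$ uniformly. A sequence of time translates converges locally uniformly to a Lipschitz solution with $w=0$, and hence with $h_x=0$. Therefore $A(t)\to0$. If $A(0)>0$, then $A(t)>0$ for all $t$ by (7.2), and Step 1 at a late initial time gives a contradiction. So $A=0$, which is the first assertion.

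**Step 3.** Apply Step 1 to the data $q_0=0$, $\rho_0=\bar\rho\exp(\frac\delta2\cos\frac{\pi x}L)$ with $\delta=K/T$. This gives $\varepsilon_0(T)\le C/T$. Finally, (2.5) implies $|(R_x)^{\displaystyle\cdot}|\le(1+2\kappa L)\|R_x\|_\infty^2$, which gives $\varepsilon_0(T)\ge c/T$. ∎

## 8. A prescribed pressure keeps small solutions classical

Finally we consider a single pipe with the boundary conditions of [4] for zero demand,

$$
\rho(t,0)=\bar\rho,\qquad q(t,L)=0. \tag{8.1}
$$

**Theorem 8.1.** *Let $\theta>0$. There are $\varepsilon_*,c,C>0$ such that each compatible initial state within $C^1$-distance $\varepsilon\le\varepsilon_*$ of $(\bar\rho,0)$ generates a global classical solution of (2.1), (8.1). It stays within $C^1$-distance $C\varepsilon$ of the state of rest, and $A(t)=\|r(t)\|_\infty$ satisfies*

$$
\frac{c\,A(0)}{1+A(0)\,t}\le A(t)\le\frac{C\,A(0)}{1+A(0)\,t}. \tag{8.2}
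$$

**Proof.** We may assume $\bar\rho=1$. Reflection at the closed end gives a solution $R$ of (2.2) on $[0,2L]$ with

$$
2w(t,x)=R(t,x)-R(t,2L-x),\qquad R(t,0)=-R(t,2L).
$$

At both ends we have $h=0$ and $w=R$. We call a passage of a characteristic from $0$ to $2L$ a *lap*. After each lap we restart the characteristic at $0$, and $R$ changes its sign. Inequality (7.1) now holds with $|R|$ in place of $R$. Hence $A$ does not increase. Also $A'\ge-\kappa A^2$, which gives the lower bound in (8.2).

**Step 1: One lap.** Let $A$ be a small upper bound for $\|R\|_\infty$ during a lap. Let $s$ be the initial value of $R$ on the lap, and put $m=\int|w|\,dt$ along it. The lap takes the time $2L+O(m)$, and $R=s+O(Am)$ on it.

In the original pipe, integrate $w_t+(w^2/2+h)_x=-\kappa w|w|$ over the region between the lap and the line $x=0$. We have $h=0$ on this line and $h=R-w$ on the lap. This gives $\int(2w-R)\,dt=O(A^2)$ along the lap. Hence

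$$
\int w\,dt=Ls+O(A^2),\qquad|s|+\int|h|\,dt\le C\,(m+A^2). \tag{8.3}
$$

**Step 2: Decay of the amplitude.** Take $A=A(t_0)$ and a lap that starts after $t_0$. If $s\ge3A/4$, then $w\ge-A/8-O(A^2)$ on the lap. By (8.3) and the Cauchy–Schwarz inequality,

$$
\int w|w|\,dt=\int\big(w^2-2w_-^2\big)\,dt\ge\Big(\frac9{32}-\frac1{16}\Big)LA^2-O(A^3)\ge\frac{LA^2}8 .
$$

The case $s\le-3A/4$ is analogous. Thus $A-|R|\ge cA^2$ at the end of the lap, and this is obvious if $|s|<3A/4$. By (7.1), at least half of this gap survives for a further time $6L$. Every characteristic completes a full lap in $[t_0,t_0+6L]$. Therefore

$$
A(t_0+6L)\le A(t_0)-\tfrac c2A(t_0)^2 .
$$

This proves the upper bound in (8.2) on the interval of existence.

**Step 3: The derivatives.** Suppose that $|y|\le B$ and $A(0)\le B$ with $B$ small. Follow one characteristic through its laps. Let $y_n$, $s_n$, $A_n$ be the values of $y$, $R$, $A$ at the start of the $n$-th lap, and let $m_n$ be its integral $m$. Put $\mathcal E_n=B^2(m_n+A_n^2)$. Equation (2.3) gives

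$$
\dot y=\tfrac12y^2-\kappa|w|y+O\big(B^2(|w|+|h|)\big).
$$

In particular, $y=y_n+O(B^2)$ on the lap. We compare with $\dot y=y^2/2$ and use (8.3). At the end of the lap this yields

$$
y_{\rm end}=\frac{y_n}{1-Ly_n}-\kappa m_ny_n+O(\mathcal E_n).
$$

At both ends, (2.4) reads $R_t=(1+R)y-\frac\kappa2R|R|+O(|R|^3)$. At the restart, both $R$ and $R_t$ change sign, so the quadratic terms cancel. With $s_{n+1}=-s_n+O(A_nm_n)$ and (8.3) we obtain

$$
y_{n+1}=\Phi(y_n)+(\kappa m_n-2s_n)\,y_n+O(\mathcal E_n),\qquad\Phi(y)=\frac{-y}{1-Ly}.
$$

The map $\Phi$ is an involution, and $\Phi'=-1+O(B)$. Moreover $y_{n+1}=-y_n+O(B^2)$. Over two laps, both the steepening and the terms $2s_n$, $2s_{n+1}$ therefore cancel up to the errors. With $M_n=m_n+m_{n+1}$ we get

$$
y_{n+2}=(1-\kappa M_n)\,y_n+O\big(B^2(M_n+A_n^2)\big).
$$

Since $0\le\kappa M_n\le1$, this implies

$$
|y_{n+2}|\le\max\{|y_n|,\;CB^2/\kappa\}+CB^2A_n^2 .
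$$

By (8.2) we have $\sum_nA_n^2\le CA(0)$. During an incomplete lap or a restart, $|y|$ changes by $O(B^2)$. Hence $|y|\le C_1\varepsilon+CB^2$ everywhere, where $C_1\varepsilon$ bounds $A(0)$ and the initial values of $|y|$.

For $B=2C_1\varepsilon$ and small $\varepsilon$, this improves the assumed bound strictly. So the $C^1$-norm stays below $C\varepsilon$, and the solution is global. ∎

## 9. Conclusion

On a nonresonant network, a linearly exponentially stable stationary flow has a radius of existence that is independent of the horizon if $\lambda<0$, and of exact order $e^{-\lambda T}$ if $\lambda>0$. In the first case, small initial data and the control constraint of [4] already guarantee a classical solution. In the second case, no fixed $C^1$-bound on the data can replace the state constraint on long horizons. The exponential law also holds at rest on almost every network with at least two pipes. In a single pipe near rest, the boundary conditions decide whether quadratic friction prevents singularities.

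We have not proved the upper bound for resonant networks, such as a star of equal pipes. The case $\lambda=0$ on networks, the exact order when $\omega\ge\max\{\lambda,0\}$, and other pressure laws are also left open.
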